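# Networks with unicyclic components: short proofs for a class of degree inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note deals with spanning subgraphs whose components are unicyclic and whose girth is at least $p+1$. Ben-Ameur, Hadji and Ouorou introduced a class of degree inequalities for these subgraphs and separated it in polynomial time. A shorter proof of their separation theorem is given. For any simple graph on $n$ vertices and any nonnegative point, a most violated inequality is read from one minimum cut in a network with $n+2$ nodes. Validity is also proved directly, as are their facet conditions for complete graphs with $2\le p\le n-2$. One exception to these conditions is noted for $p=n-1$.

**Keywords:** *Combinatorial optimization, polyhedra, separation, minimum cut*

## 1 Introduction

Given a graph $G=(V,E)$ and an integer $p$, consider the spanning subgraphs in which every component has exactly one cycle and every cycle has more than $p$ edges. Finding a cheapest one is a network design problem studied by Ben-Ameur, Hadji and Ouorou [1, 2]. For $p=2$ it is optimization over the bicircular matroid [7]. For $p=|V|-1$ it is the traveling salesman problem.

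The main result proved in [1] is that an exponential class of inequalities, recalled in (1) below, can be separated by one maximum flow computation. Each inequality depends on two disjoint vertex sets $A$ and $B$. The proof in [1] first eliminates $B$ through an auxiliary set function. It then splits every vertex in two, giving a network with $2|V|+2$ nodes and $4|V|+2|E|$ arcs. Two exchange arguments determine the shape of a minimum cut, and a last computation matches its capacity with the auxiliary function.

We replace these steps by one observation: a vertex is useful in $A$ only if its degree is below 2, and useful in $B$ only if its degree is above 2. Its possible role is therefore known in advance, and no splitting is needed. In the resulting network, the capacity of *every* cut is a constant minus the left-hand side of the corresponding inequality.

The tools are classical. Quadratic 0-1 functions were represented by cuts by Hammer [6] and by Picard and Ratliff [8]. Fixing a variable from the sign of its marginal contribution is a standard reduction [3]. Our network is of the supply-demand type studied by Gale [4]. The orientation used in Section 3 is the usual transversal presentation of the bicircular matroid [7]. The inequalities, the facet conditions and the idea of separating by a cut all belong to [1].

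Validity and the facet conditions are stated in [1] without proof. We prove them too, so that nothing depends on that paper. The technical report cited there and the text of the journal version [2] were not available to us, so our comparison of proofs is with [1].

Section 2 fixes the notation. Section 3 treats validity and facets. The separation theorem is proved in Section 4, which can be read directly after Section 2.

## 2 Notation and Formulation of the Inequalities

The graph $G$ is simple, $n=|V|$ and $2\le p\le n-1$. The subgraphs described above are called *feasible*, and $P(G,p)$ is the convex hull of their incidence vectors. Each feasible graph has $n$ edges.

For $A\subseteq V$, let $\delta(A)$ be the set of edges leaving $A$. We write $x(\delta(A))$, $x(A)$ and $x(A,B)$ for the sum of $x_e$ over the edges leaving $A$, inside $A$, and between the disjoint sets $A$ and $B$.

For disjoint $A,B\subseteq V$, inequality (5) of [1] is

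$$
\sum_{v\in A}\bigl(2-x(\delta(v))\bigr)+\sum_{v\in B}\bigl(x(\delta(v)\setminus\delta(A))-2\bigr)\le n-(p+1). \tag{1}
$$

Put $g(v)=x(\delta(v))-2$ and $g(S)=\sum_{v\in S}g(v)$. The left-hand side of (1) is then

$$
L(A,B)=g(B)-g(A)-x(A,B). \tag{2}
$$

## 3 Validity and facets

Let $C=V\setminus(A\cup B)$. We call $A$, $C$, $B$ the *classes* and give their vertices the heights $h=-1,0,1$, respectively. An $AB$ edge joins $A$ to $B$, and the other edge types are named similarly. A feasible graph is *tight* if it satisfies (1) with equality.

In a feasible graph, orient each cycle cyclically and every other edge toward the cycle of its component. Each vertex $u$ is then the tail of exactly one edge, whose head we denote by $\varphi(u)$.

**Proposition 3.1** *Inequality (1) is valid for $P(G,p)$. A feasible graph is tight if and only if:*

- *it has a single cycle $Z$, which has length $p+1$ and no $AB$ edge; and*
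- *$h(\varphi(u))>h(u)$ for every vertex $u$ off $Z$.*

**Proof.** Let $\chi(u)$ be 1 if $(u,\varphi(u))$ is an $AB$ edge, and 0 otherwise. By (2),

$$
L(A,B)=\sum_{v\in V}h(v)g(v)-x(A,B)=\sum_{u\in V}\bigl(h(\varphi(u))-h(u)-\chi(u)\bigr).
$$

Each term of the last sum is at most 1, with equality exactly when $\varphi(u)$ is higher than $u$. Along a cycle the heights cancel, leaving minus the number of its $AB$ edges. Hence $L(A,B)$ is at most the number of vertices on no cycle, which is at most $n-(p+1)$. The stated conditions express equality in both bounds. ∎

In a tight graph, $Z$ therefore contains all of $B$, as well as every edge of the graph that lies inside a class.

The next statement is Proposition 3.7 of [1] for $p\le n-2$. The value $p=n-1$ is treated in Remark 3.3.

**Proposition 3.2** *Let $G$ be complete and $2\le p\le n-2$. Let $a,b,c$ be the sizes of $A,B,C$. Inequality (1) defines a facet of $P(G,p)$ if and only if $p\ge3$ and one of the following holds:*

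- *$b=0$ and $1\le c\le p-1$;*
- *$1\le b\le p-4$ and $c\ge3$;*
- *$b=p-3\ge1$ and $c\ge4$;*
- *$b=p-2$, $a\le1$ and $c\ge4$;*
- *$b=p-1$ and $a=0$.*

**Proof.** Let $F$ be the face defined by (1), and let $\ell$ be the coefficient vector of (1):

| edge type | $AA$ | $AB$, $AC$ | $CC$ | $BC$ | $BB$ |
|---|---|---|---|---|---|
| $\ell_e$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |

A cycle through $V\setminus\{u\}$, together with any one edge at $u$, is feasible. So if $\alpha x$ is constant on $P(G,p)$, then adjacent edges have equal coefficients and $\alpha$ is a multiple of $\mathbf 1$. Moreover, Hamiltonian cycles are feasible and not tight. Consequently, $F$ is a facet if and only if it is nonempty and every $\alpha$ with $\alpha x$ constant on $F$ has the form $\mu\mathbf 1+\lambda\ell$. We call vectors of this form *trivial*.

For $b\ge1$, put $r=p+1-b$. The assumption $p\le n-2$ reads $a+c>r$, and the conditions to be proved become

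$$
(r\ge5,\ c\ge3),\quad (r=4,\ c\ge4),\quad (r=3,\ a\le1,\ c\ge4)\quad\text{or}\quad (r=2,\ a=0,\ b\ge2). \tag{3}
$$

When $a=0$, condition (3) just says that $p\ge3$ and $b\le p-1$. On $P(G,p)$ we have $g(V)=0$, so $L(A,\emptyset)=L(\emptyset,C)$. The case $b=0$, $c\ge1$ thus follows from the case $a=0$, $b\ge1$. If $b=c=0$, then $F$ is empty. We may therefore assume $b\ge1$.

In a tight graph, a *run* is a maximal path of $Z$ inside one class. Let $i$ be the number of runs in $A$. A run with $k$ vertices meets $k+1$ edges, and the vertices of $A$ off $Z$ are leaves attached outside $A$. Hence

$$
x(A)+x(\delta(A))=a+i. \tag{4}
$$

If $i\ge1$, each run in $A$ or $B$ is followed by a vertex of $C$. In that case $Z$ has at least $i$ vertices in $A$ and at least $i+1$ in $C$.

*Necessity.* Suppose that $F\neq\emptyset$, so that $r\ge0$, and that (3) fails. One of the following cases occurs, and all tight graphs satisfy the equation shown.

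| case | equation | reason |
|---|---|---|
| $r=0$ | $x(\{v\},B\setminus\{v\})=2$ for $v\in B$ | $Z$ has vertex set $B$ |
| $r=2,\ a=0,\ b=1$ | $x_e=1$ for a $BC$ edge $e$ | $Z$ is a triangle |
| $r=3,\ a=1,\ c=3$ | $x(\delta(u)\setminus\delta(A))=x(\delta(u')\setminus\delta(A))$ for distinct $u,u'\in C$ | both sides equal $2-i$ |
| $r=1,\ a=0$ | $x(C)=0$ | $Z$ has one vertex in $C$ |
| $r\in\{1,2\},\ a\ge1$ | $x(A)+x(\delta(A))=a$ | $i=0$ |
| $r=3,\ a\ge2$ | $x(A)=0$ | $Z$ has at most one vertex in $A$ |
| $r=4,\ c\le3$, or $r\ge5,\ c\le2$ | $x(A)+x(\delta(A))=a+1$ | $c<r$ forces $i\ge1$, while $i\ge2$ needs $r\ge5$ and $c\ge3$ |

None of these equations is trivial. In the first three rows, two edges of the same type have different coefficients. In the last four, the coefficients take exactly two values, whereas $\ell$ takes at least three. Indeed, $b,c\ge2$ in the fourth row, and in the later rows all three classes are nonempty and $n\ge4$. So $F$ is not a facet.

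*Sufficiency.* Assume (3), which gives $r\ge2$ and $c\ge3$. Any cycle of length $p+1$ that contains $B$ and has no $AB$ edge extends to a tight graph, by attaching the other vertices to $B$. We describe such a cycle by the cyclic word of its classes. The labels of the vertices within each class can be chosen freely.

The word

$$
W_k=B^b\,C\,A^k\,C^{\,r-k-1}
$$

is realizable for $k_0\le k\le k_1$, where $k_0=\max(0,r-c)$ and $k_1=\min(a,r-2)$. We have $k_0\le k_1$, strictly if $a\ge1$. In particular, $F\ne\emptyset$.

If $a\ge1$ and $r\ge4$, put $k^*=\max(1,r-c)$, and note that $k^*\le\min(a,r-3)$. Otherwise put $k^*=0$, and note that $c>r$. In both cases $W_{k^*}$ is realizable and ends with $CC$.

Let $\alpha x$ be constant on $F$. We show in four steps that $\alpha$ is trivial.

*Step 1: edges between classes.* The cycle $W_{k_1}$ misses a vertex of $C$, and $W_{k_0}$ misses a vertex of $A$ if $a\ge1$. A missed vertex $u$ can be attached to any higher vertex $v$. Thus $\alpha_{uv}$ has a value $\pi(u)$ that does not depend on the higher vertex $v$. Set $\pi=0$ on $B$.

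In a tight graph, let $\tau(u)$ count the higher neighbors of $u$. It equals 1 off $Z$. Exchanging two vertices $u,u'$ of the same class $X$ preserves tightness, so

$$
\bigl(\tau(u)-\tau(u')\bigr)\bigl(\pi(u)-\pi(u')\bigr)+\sum_{w\in X\setminus\{u,u'\}}(x_{uw}-x_{u'w})(\alpha_{uw}-\alpha_{u'w})=0. \tag{5}
$$

*Step 2: $\alpha$ is constant on the edges inside each class $X$.* We may assume $|X|\ge3$. We choose $u,u'$ with $\tau(u)=\tau(u')$ such that, within $X\setminus\{u,u'\}$, the vertex $u$ has exactly one neighbor $w$ and $u'$ has none.

- For $X=B$, take the first two vertices of $W_{k^*}$ as $u'$ and $u$.
- For $X=A$, use $W_k$ with $k=\max(2,r-c)<a$. Take $u$ at an end of the run in $A$, and $u'$ off the cycle.
- For $X=C$, let $u$ be the last vertex of $W_{k^*}$. Let $u'$ be the first $C$ of the word if $k^*\ge1$, and a vertex off the cycle if $k^*=0$.

Then (5) gives $\alpha_{uw}=\alpha_{u'w}$. Since the labels are arbitrary, the claim follows.

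*Step 3: $\pi$ is constant on $A$ and on $C$.* The sum in (5) now vanishes. It is therefore enough to find a tight graph in which $\tau$ takes two values on the class.

- For $A$, with $a\ge2$, use $W_k$ with $k$ odd, which is possible as $k_0<k_1$. The values are 1 and 2 if $k=1$, and 0 and 1 if $k\ge3$.
- For $C$, with $r\ge3$, the cycle $W_{k^*}$ has at least three vertices in $C$, and exactly two of them are adjacent to $B$. The values are 0 and 1.
- For $C$, with $r=2$, the word $B^{b-1}CBC$ gives the values 1 and 2.

*Step 4: comparing edge types.* We now know that $\alpha_e$ depends only on the type of $e$, with a common value $\theta$ on the types $AB$ and $AC$. After subtracting a trivial vector, we may assume $\alpha_{CC}=\alpha_{BC}=0$. It remains to show that $\alpha=0$.

If $b\ge2$, move the first vertex of $W_{k^*}$ between the last two. This trades one $BB$ edge and one $CC$ edge for two $BC$ edges, so $\alpha_{BB}=0$. If $a=0$, we are done.

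If $a\ge2$, the words $W_{k^*}$ and $W_{k^*+1}$ are both realizable. They have $i=1$ and different values of $x(A)$, so (4) gives $\alpha_{AA}=\theta$. Hence, for every $a\ge1$, we have $\alpha x=\theta(a+i)$ on tight graphs.

Finally, $i$ is not constant. If $c\ge r$, compare $W_0$ with $W_1$. If $c<r$, then $r\ge5$ and $a\ge2$, so $k=\max(2,r-c)$ is at most $\min(a,r-3)$. Compare $W_k$ with $B^b\,C\,A\,C\,A^{k-1}C^{\,r-k-2}$. Thus $\theta=0$, and $\alpha=0$. ∎

**Remark 3.3** Let $G$ be complete and $p=n-1$. The feasible graphs are the Hamiltonian cycles, and (1) reduces to $x(A,B)\ge0$. For $a=b=1$ this is $x_e\ge0$, which defines a facet of the symmetric traveling salesman polytope when $n\ge5$ [5]. This case is an exception to the necessary condition $p\le n-2$ stated in [1].

There is no other exception, facets being nonempty by convention. For $n=3$ the polytope is a point, so let $n\ge4$. If $ab=0$, the face is the whole polytope. If $ab\ge2$, take two $AB$ edges $e,f$. Some tour uses $f$ and avoids $e$, so the face lies strictly inside the proper face $x_e=0$. If $ab=1$ and $n=4$, the face is one vertex of a triangle.

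## 4 A Separation Algorithm

Here $G$ is any simple graph and $x$ is any nonnegative rational vector indexed by $E$. Partition the vertices into

$$
V^-=\{v:g(v)<0\},\qquad V^+=\{v:g(v)\ge0\}.
$$

Define a network $N$ on $V\cup\{s,t\}$ with the following arcs:

- $(s,u)$, of capacity $|g(u)|$, for each $u\in V^-$;
- $(u,v)$, of capacity $x_{uv}$, for each edge of $G$ with $u\in V^-$ and $v\in V^+$;
- $(v,t)$, of capacity $|g(v)|$, for each $v\in V^+$.

It has $n+2$ nodes and at most $n+|E|$ arcs.

**Theorem 4.1** *Let $S$ be the source side of a minimum $s$-$t$ cut of $N$. Then $A=V^-\cap S$ and $B=V^+\setminus S$ maximize $L$ over all pairs of disjoint subsets of $V$. Hence, for every $p$, inequalities (1) can be separated exactly in polynomial time by one maximum flow computation.*

**Proof.** Since $x\ge0$, formula (2) shows that $L(A,B)$ does not decrease when we delete from $A$ its vertices in $V^+$ and from $B$ its vertices in $V^-$. So it suffices to maximize over $A\subseteq V^-$ and $B\subseteq V^+$.

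Such pairs are automatically disjoint. They correspond bijectively to the $s$-$t$ cuts of $N$ through $S=\{s\}\cup A\cup(V^+\setminus B)$. The capacity of this cut is

$$
\sum_{u\in V^-\setminus A}|g(u)|+x(A,B)+\sum_{v\in V^+\setminus B}|g(v)|\;=\;\sum_{v\in V}|g(v)|-L(A,B).
$$

A minimum cut therefore maximizes $L$. The right-hand side of (1) does not depend on $(A,B)$. So either the pair obtained gives a most violated inequality, or $x$ satisfies all of (1). ∎

## 5 Conclusion and further research

The separation theorem of [1] follows from a sign restriction and one cut identity, using a network with about half as many nodes as the original one. Validity comes from a sum that cancels along cycles, and the equality case of that sum yields the facet conditions for complete graphs.

Proposition 3.1 describes the tight subgraphs of an arbitrary simple graph. It could therefore serve to study the faces defined by (1) when $G$ is not complete. It would also be useful to measure the effect of the smaller network inside a cutting plane algorithm.
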